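# A Short Proof of the Mixing-Time PAC-Bayes Bound for RL via a Bellman Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for reinforcement learning (RL) policies must account for dependence along a trajectory. A recent PAC-Bayesian bound does so at a cost governed by the mixing time. Its derivation rests on McDiarmid's inequality for Markov chains, and hence on Marton couplings. In this work, we give a short, self-contained proof that uses no coupling. A Bellman recursion that jumps $m$ steps at a time writes the centered return as a sum of $m$ martingales. Hoeffding's lemma and Hölder's inequality control this sum, and one Gaussian integral yields the certificate. We obtain exactly the stated constants, for general state spaces, time-inhomogeneous dynamics, and finite or infinite horizons. The conclusion is two-sided and holds for all posteriors simultaneously. This also closes a gap in the original derivation, which tunes a free parameter after seeing the data.

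## 1 Introduction

Before a learned policy is used in a domain such as healthcare, one would like to know how far its observed return can be from its true return. PAC-Bayesian analysis answers this question for distributions over policies, including distributions chosen from the data. The obstacle is that rewards within a trajectory are dependent. Treating each return as one bounded observation avoids the obstacle, but gives a squared error that scales as $(1-\gamma)^{-2}$ in the discount factor $\gamma$.

Theorem 3.2 of [1] replaces this factor by $\tau_{\min}/(1-\gamma^2)$, where $\tau_{\min}$ is a mixing time. The argument verifies a bounded-differences condition, invokes Paulin's concentration inequality [2], and optimizes a parameter $\lambda$. The last step is incomplete. Inequality (23) of [1] holds for a $\lambda$ fixed in advance, while the value substituted in (26) depends on the posterior. A later treatment by Zitouni *et al.* [3] also relies on [2], and states a bound whose leading constant is larger by $\sqrt2$.

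In this work, we prove the theorem of [1] with its original constants. Paulin's inequality handles arbitrary functions with bounded differences, but a return is a *sum*. For sums, a backward recursion replaces the coupling construction. It also gives a smaller constant, and the saving removes the need to tune $\lambda$.

Section 2 fixes notation and reviews earlier work. Section 3 states a concentration lemma and the theorem, and Section 4 discusses their scope. Appendix A proves the three textbook facts we use, and Appendix B contains the proof.

## 2 Preliminaries

We write $\operatorname{osc}g=\sup g-\inf g$, and $\|\cdot\|$ for the Euclidean norm. All functions are measurable.

### 2.1 Reinforcement Learning & Related Works

A trajectory of horizon $H\le\infty$ in a Markov decision process (MDP) consists of transitions $\xi_h=(S_h,A_h,R_h,S_{h+1})$ with $R_h\in[0,R_{\max}]$, where $R_{\max}>0$. The initial law is arbitrary. Given the history up to $S_h$, the policy and the environment draw $\xi_h$ from a kernel that depends only on $h$ and $S_h$. For $\gamma\in(0,1)$, the return is
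$$G(\xi)=\sum_{h=1}^H\gamma^{h-1}R_h .$$

For a Markov chain $(Z_h)$, let $\tau(\varepsilon)$ be the least integer $t\ge1$ such that
$$d_{TV}\big(\operatorname{Law}(Z_{h+t}\mid Z_h=x),\ \operatorname{Law}(Z_{h+t}\mid Z_h=y)\big)\le\varepsilon$$
for all $x,y$ and all $h\le H-t$. As in [1, 2], the normalized mixing time of the chain is
$$\inf_{0\le\varepsilon<1}\ \tau(\varepsilon)\Big(\frac{2-\varepsilon}{1-\varepsilon}\Big)^2. \tag{1}$$
In an MDP, $Z_h$ may be taken to be the state $S_h$, the pair $(S_h,A_h)$, or the transition $\xi_h$. Our proof covers all three conventions.

**Concentration by coupling.** Paulin [2, Section 2] cuts the chain into blocks and builds a Marton coupling from Goldstein's maximal coupling. He then bounds the operator norm of the resulting mixing matrix and applies a martingale inequality for functions of dependent variables. Both [1] and [3] import this argument.

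**Concentration for sums.** Martingale decomposition through the Poisson equation goes back to Gordin [4]. Sethuraman and Varadhan [5] use it for inhomogeneous chains. Glynn and Ormoneit [6] derive a Hoeffding inequality from it, with a variance factor quadratic in the mixing scale.

Splitting a dependent sum into residue classes is due to Hoeffding [7, Section 5], and underlies the chromatic bounds of [8, 9]. The closest precedent for our lemma is Chung *et al.* [10], who split a finite homogeneous chain modulo its mixing time and treat each class spectrally. Kachaiev [11] gives a short proof of the sharp spectral inequality. These two results need an invariant law, and pay a factor for starting away from it.

**Our contribution in context.** The individual devices are classical. We combine the splitting of [7, 10] with the martingale of [4–6], applied to the $m$-step kernel. We then show that $m=2\tau(\varepsilon)+1$ gives precisely the constants claimed in [1]. The bounded-differences lemma, both couplings, the mixing matrix, and the optimization over $\lambda$ are no longer needed.

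### 2.2 PAC-Bayes Learning

A prior $\mu$ on a parameter space $\Theta$ is fixed independently of the data, while a posterior $\rho$ may depend on them. A PAC-Bayes bound controls the $\rho$-average of the generalization gap in terms of $\mathrm{KL}(\rho\|\mu)$. Following McAllester [12], we obtain it from an exponential moment of the squared gap. We bound that moment by Gaussian mixing, a standard device [13] used for PAC-Bayes bounds in, for example, [14].

## 3 PAC-Bayes Framework for RL

For each $\theta\in\Theta$, the sample $\mathfrak D$ provides $T$ independent trajectories $\xi^{(1)}_\theta,\dots,\xi^{(T)}_\theta$ of an MDP as above. As in Equation (5) of [1], set
$$\hat{\mathcal L}_{\mathfrak D}(\theta)=-\frac1T\sum_{j=1}^T G(\xi_\theta^{(j)}),\qquad \mathcal L(\theta)=\mathbb E\,\hat{\mathcal L}_{\mathfrak D}(\theta). \tag{2}$$
The subscript $\theta$ on the trajectories is left implicit in [1]. Apart from joint measurability in $(\theta,\mathfrak D)$, we assume nothing about how the trajectories for different $\theta$ are related. They may be rollouts of the policies $\pi_\theta$ with shared random seeds. They may also be one logged dataset, whose transitions each $\theta$ scores with rewards in $[0,R_{\max}]$.

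**A concentration property for sums.** The following lemma handles all the temporal dependence.

**Lemma 3.1 (Sums along a chain).** *Let $X_1,\dots,X_N$ be a Markov chain, not necessarily homogeneous. Fix an integer $m\ge1$ and $\eta\in[0,1)$. Suppose that the $m$-step kernels $P_ig(x)=\mathbb E[g(X_{i+m})\mid X_i=x]$ satisfy*
$$\operatorname{osc}P_ig\le\eta\operatorname{osc}g\qquad\text{for all bounded }g\text{ and all }i\le N-m. \tag{3}$$
*If $F=\sum_{i=1}^N f_i(X_i)$ with $\operatorname{osc}f_i\le c_i<\infty$, then for all $\lambda\in\mathbb R$,*
$$\ln\mathbb E\,e^{\lambda(F-\mathbb EF)}\le\frac{\lambda^2\,m\,\|c\|^2}{8(1-\eta)^2}.$$

This leads to the main theorem of [1], in two-sided form.

**Theorem 3.2.** *Suppose that for every $\theta$ the trajectories have normalized mixing time (1) at most $\tau_{\min}<\infty$. Fix a prior $\mu$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all posteriors $\rho$ simultaneously satisfy*
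$$\Big|\mathbb E_{\theta\sim\rho}\big[\mathcal L(\theta)-\hat{\mathcal L}_{\mathfrak D}(\theta)\big]\Big|\le\sqrt{\frac{R_{\max}^2\,\tau_{\min}\,(1-\gamma^{2H})}{2T(1-\gamma^2)}\Big(\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta\Big)}, \tag{4}$$
*where $\gamma^{2H}=0$ if $H=\infty$.*

When the trajectories attached to $\theta$ follow $\pi_\theta$, the quantity $-\mathcal L(\theta)$ is the value $V_{\pi_\theta}$. Then $\mathbb E_\rho V_{\pi_\theta}$ is at least the $\rho$-averaged empirical return minus the right side of (4). This is the certificate in Equation (9) of [1].

## 4 Conclusion and Limitations

The mixing-time certificate follows from one backward recursion and textbook inequalities. Additivity of the return shortens the concentration argument, and it improves the constant enough to justify data-dependent posteriors.

**Limitations.** Lemma 3.1 concerns sums, so it does not recover Paulin's inequality for general functions. It also does not cover the whole-trajectory importance weights introduced later in [3].

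As in [1], reading (4) as a statement about $V_{\pi_\theta}$ requires the empirical return to be unbiased for that value. Uncorrected returns from another policy cannot suffice. For example, the logging policy might always earn $R_{\max}$ while $\mu=\rho$ is concentrated on a policy that always earns $0$.

## A Mathematical Tools

**Lemma A.1 (Hoeffding).** *If $Y$ lies in an interval of length $b$, then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2b^2/8}$ for all real $s$.*

*Proof.* The logarithm of the left side and its derivative vanish at $s=0$. Its second derivative is the variance of $Y$ under a tilted law, which is at most $b^2/4$. ∎

**Lemma A.2 (Dobrushin).** *If a Markov kernel $K$ satisfies $d_{TV}(K(x,\cdot),K(y,\cdot))\le\varepsilon$ for all $x,y$, then $\operatorname{osc}Kg\le\varepsilon\operatorname{osc}g$ for bounded $g$. In particular, no Markov kernel increases oscillation.*

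*Proof.* We have $Kg(x)-Kg(y)=\int_{\inf g}^{\sup g}\big[K(x,\{g>u\})-K(y,\{g>u\})\big]\,du$, and the integrand is at most $\varepsilon$. ∎

**Lemma A.3 (Donsker–Varadhan).** *For bounded $\phi$, we have $\mathbb E_\rho\phi\le\mathrm{KL}(\rho\|\mu)+\ln\mathbb E_\mu e^\phi$.*

*Proof.* Assume that the divergence is finite, and let $w=d\rho/d\mu$. By Jensen's inequality, $\mathbb E_\rho\ln(e^\phi/w)\le\ln\mathbb E_\rho[e^\phi/w]\le\ln\mathbb E_\mu e^\phi$. ∎

## B Derivation of the PAC-Bayes Value-Error Bound

### B.1 Proof of Lemma 3.1

Define functions $V_i$ backwards by the Bellman recursion
$$V_i=f_i+P_iV_{i+m},$$
omitting the last term when $i+m>N$. Let $b_i=\operatorname{osc}V_i$, with $b_i=0$ for $i>N$. By (3), $b_i\le c_i+\eta b_{i+m}$. The triangle inequality gives $\|b\|\le\|c\|+\eta\|b\|$, so
$$\|b\|\le\frac{\|c\|}{1-\eta}. \tag{5}$$

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, taken to be trivial for $i\le0$, and put
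$$D_i=V_i(X_i)-\mathbb E[V_i(X_i)\mid\mathcal F_{i-m}].$$
The subtracted term is constant for $i\le m$, and equals $(V_{i-m}-f_{i-m})(X_{i-m})$ for $i>m$. Hence $\sum_iD_i$ telescopes to $F$ minus a constant. Each $D_i$ has mean zero, so
$$F-\mathbb EF=\sum_{r=1}^mM_r,\qquad\text{where } M_r=\sum_{i\equiv r\ (\mathrm{mod}\ m)}D_i .$$

Lemma A.1 gives $\mathbb E[e^{sD_i}\mid\mathcal F_{i-m}]\le e^{s^2b_i^2/8}$. The terms preceding $D_i$ in its residue class are $\mathcal F_{i-m}$-measurable. Conditioning successively, from the last term to the first, therefore gives $\ln\mathbb Ee^{sM_r}\le\frac{s^2}8\sum_{i\equiv r}b_i^2$. By Hölder's inequality,
$$\ln\mathbb Ee^{\lambda(F-\mathbb EF)}\le\frac1m\sum_{r=1}^m\ln\mathbb Ee^{m\lambda M_r}\le\frac{\lambda^2m\|b\|^2}{8}.$$
Inserting (5) proves the lemma. ∎

### B.2 Proof of Theorem 3.2

Write
$$\Delta_\theta=\mathcal L(\theta)-\hat{\mathcal L}_{\mathfrak D}(\theta),\qquad v=\frac{R_{\max}^2\,\tau_{\min}\,(1-\gamma^{2H})}{T(1-\gamma^2)}.$$

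**From the mixing time to the moment generating function.** Fix $\theta$, and first let $H<\infty$. List the transitions one trajectory after another, as $X_i=\xi^{(j)}_{\theta,h}$ with $i=(j-1)H+h$. This is a Markov chain. Let $f_i$ be the reward coordinate multiplied by $\gamma^{h-1}/T$, and let $c_i=\gamma^{h-1}R_{\max}/T$. Then $F-\mathbb EF=\Delta_\theta$ and $\tau_{\min}\|c\|^2=v$.

Take $\varepsilon\in[0,1)$ with $t=\tau(\varepsilon)<\infty$. We claim that (3) holds with
$$m=2t+1,\qquad\eta=\varepsilon^2.$$
If $i$ and $i+m$ belong to different trajectories, then $P_ig$ is constant. Otherwise, $P_i$ is the composition of the four kernels
$$\xi_h\to Z_{h+1}\to Z_{h+t+1}\to Z_{h+2t+1}\to\xi_{h+2t+1}.$$
By Lemma A.2, the middle two each contract oscillation by a factor $\varepsilon$, and the outer two do not increase it. This proves the claim.

Since $m\le3t$ and $(1+\varepsilon)(2-\varepsilon)\ge2$,
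$$\frac m{(1-\eta)^2}\le\frac{3t}{(1+\varepsilon)^2(1-\varepsilon)^2}\le\frac34\,t\,\Big(\frac{2-\varepsilon}{1-\varepsilon}\Big)^2.$$
Applying Lemma 3.1 and taking the infimum over $\varepsilon$, we obtain
$$\mathbb Ee^{\lambda\Delta_\theta}\le e^{3\lambda^2v/32}\qquad\text{for all }\lambda\in\mathbb R. \tag{6}$$
For $H=\infty$, truncate the trajectories. Truncation increases neither (1) nor $v$, and the truncated gaps converge uniformly to $\Delta_\theta$. So (6) still holds.

**Gaussian integration.** Let $W$ be a standard Gaussian independent of the data. Put $\lambda=2W/\sqrt v$ in (6) and average over $W$. By Tonelli's theorem,
$$\mathbb E\,e^{2\Delta_\theta^2/v}=\mathbb E_W\,\mathbb E\,e^{2W\Delta_\theta/\sqrt v}\le\mathbb E_W\,e^{3W^2/8}=\big(1-\tfrac34\big)^{-1/2}=2. \tag{7}$$

**Final bound.** Integrate (7) over $\theta\sim\mu$. By Markov's inequality, the event $\mathbb E_\mu e^{2\Delta_\theta^2/v}\le2/\delta$ has probability at least $1-\delta$. On this event, Jensen's inequality and Lemma A.3 give, for every $\rho$,
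$$\frac2v\big(\mathbb E_\rho\Delta_\theta\big)^2\le\mathbb E_\rho\Big[\frac{2\Delta_\theta^2}v\Big]\le\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta. \tag{8}$$
This is (4). ∎

### B.3 A discussion of the constant and the assumptions

These remarks are not needed for the proof.

**The constant.** Paulin's inequality gives (6) with $1/8$ in place of $3/32$. With that constant, the integral in (7) would be $\mathbb E_We^{W^2/2}=\infty$. The factor $3/4$ gained from additivity is what produces the term $\ln(2/\delta)$.

**Dependent trajectories.** For finite $H$, independence between trajectories can be dropped if all $HT$ transitions form one Markov chain with normalized mixing time at most $\tau_{\min}$. In that case, use the four-kernel factorization with $Z=X$ at every index.

**Policy-dependent mixing.** Suppose that the bound $\tau_{\min}(\theta)$ is finite and measurable but depends on $\theta$, and define $v_\theta$ accordingly. Then (7) holds with $v_\theta$. Replace the first inequality of (8) by the Cauchy–Schwarz bound $(\mathbb E_\rho\Delta_\theta)^2\le\mathbb E_\rho[v_\theta]\,\mathbb E_\rho[\Delta_\theta^2/v_\theta]$. This proves (4) with $\mathbb E_\rho\tau_{\min}(\theta)$ in place of $\tau_{\min}$.
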